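# A Uniform Global Error Bound for Monotone or Row Sufficient Generalized Linear Complementarity Problems with Separable Monotone Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized linear complementarity problem over a polyhedral cone (GLCP) together with all its perturbations by separable maximal monotone terms. Suppose that the linear part is row sufficient, or that it is monotone and the problem is solvable. We bound the distance to the set of solutions and multipliers, from above and below, by constant multiples of a residual defined through a linear feasibility test. The constants are explicit and are the same for all perturbations. No rank, strict feasibility, non-degeneracy or growth condition is needed. When solvability is not assumed, row sufficiency is also necessary for such a bound. We further show that the bound of Sun and Wang (2013) for the solvable monotone GLCP fails as stated, and we repair it with one additional term.

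**Keywords** GLCP · Global error bound · Row sufficiency · Separable monotone perturbation

## 1 Introduction

Complementarity problems over a polyhedral cone [1] describe optimality conditions and equilibria in a common form. A global error bound estimates the distance from an arbitrary point to the solution set by a residual, and such estimates underlie stopping rules and convergence proofs [2]. For the generalized linear complementarity problem (GLCP), bounds were obtained by Sun, Wang and Qi [3]. Sun and Wang [4, Theorem 3.4] then stated a linear bound in terms of the natural residual, assuming monotonicity, strict feasibility and two rank conditions. Nonlinear versions, under hypotheses on the nonlinear mappings, followed in [5, 6].

For affine data, the natural residual always gives a local error bound [7]. The cases in which it gives a global one are characterized in [8–10], and an explicit constant for P-matrices is given in [11]. For monotone linear complementarity problems, Mangasarian and Ren [12] obtained a global bound by adding a residual containing the complementarity gap. Some addition is necessary: Example 3.1 below satisfies all hypotheses of [4, Theorem 3.4] and violates its conclusion. Natural residual bounds are also unstable. A small diagonal change in the matrix can make the constant arbitrarily large, and a flat monotone term can destroy every Hölder bound (Example 3.2).

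This paper establishes a linear global error bound whose constant is unaffected by separable monotone terms, however flat, steep or discontinuous they are. We assume that the linear part is row sufficient, or that it is monotone and a solution exists. The bound is two-sided in the space of variables and multipliers, and it covers every problem considered in [4] (Theorem 3.1). Without a solvability assumption, such a uniform bound holds exactly under row sufficiency (Theorem 3.2). In the classical setting with a row sufficient matrix, we also find the best constant for a closed-form version of the residual (Theorem 3.3).

Several earlier ideas are involved. Enclosing scalar nonlinearities in rectangles and testing linear feasibility was used by Yamamura, Kawata and Tokue [13] to prove that a box contains no solution. We show that, under our assumptions, passing such a test proves that a solution is nearby. The closest quantitative result known to us is the proximity theorem of Hochbaum and Shanthikumar [14] for separable convex minimization, whose constant is independent of the objective. Lemmas 3.1 and 3.2 adapt the sign-conformity argument of [14, 15]. The nonmonotone case needs a different argument, which uses a fixed point in the dual space. Related existence theorems are due to Minty [16], Sandberg and Willson [17], and Cottle, Pang and Venkateswaran [18]. Sufficient matrices were recently characterized by a different uniform bound in [19].

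## 2 Preliminaries

Let $F(x)=Mx+p$ and $G(x)=Nx+q$, where $M,N\in\mathbb R^{m\times n}$ and $p,q\in\mathbb R^m$. Let $A\in\mathbb R^{s\times m}$ and $B\in\mathbb R^{t\times m}$, with $s\ge1$ and $t\ge0$. The cone $\mathcal K=\{\xi\mid A\xi\ge0,\ B\xi=0\}$ has the dual cone $\mathcal K^\circ=\{A^\top\lambda+B^\top\mu\mid\lambda\ge0,\ \mu\in\mathbb R^t\}$. The GLCP asks for $x$ with
$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0.\tag{1}$$

Let $\varphi_1,\dots,\varphi_s$ be maximal monotone operators on $\mathbb R$, and put $\Phi(u)=\varphi_1(u_1)\times\dots\times\varphi_s(u_s)$. We consider the more general problem
$$BF(x)=0,\qquad 0\in G(x)+A^\top\Phi(AF(x))+\operatorname{range}B^\top,\tag{2}$$
and write $X^*$ for its solution set.

If each $\varphi_i$ is the normal cone operator of $\mathbb R_+$, then (2) is (1). Adding continuous nondecreasing functions $\psi_i$ to these operators gives (1) with $G$ replaced by $G+A^\top\psi(AF)$. Appending further rows to $A$, with $\varphi_i=\psi_i$ on those rows, adds nonlinear terms in other directions without adding constraints.

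We work with the *monotone curves* $\Gamma_i=\{(a,b)\mid -b\in\varphi_i(a)\}$. By Minty's parametrization [20], these are exactly the sets $\{\gamma(\theta)\mid\theta\in\mathbb R\}$ in which $\gamma=(\gamma^1,\gamma^2)$ is continuous, $\gamma^1$ is nondecreasing, $\gamma^2$ is nonincreasing, and
$$\gamma^1(\theta)-\gamma^2(\theta)=\theta.$$
We denote the parametrization of $\Gamma_i$ by $\gamma_i$. A *rectangle of* $\Gamma_i$ is the smallest axis-parallel rectangle containing an arc $\gamma_i([\theta^-,\theta^+])$. Its upper left corner is $\gamma_i(\theta^-)$ and its lower right corner is $\gamma_i(\theta^+)$. It may reduce to a segment or a point.

**Assumption 2.1** At least one of the following holds.

- (A1) $M^\top N$ is positive semi-definite (not necessarily symmetric), and $X^*\ne\emptyset$.
- (A2) Whenever $B\xi=0$, $M^\top(A^\top a+B^\top c)+N^\top\xi=0$ and $a\circ A\xi\ge0$, one has $a\circ A\xi=0$.

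Here $\circ$ is the componentwise product. By the *classical setting* we mean $M=A=I$, $p=0$ and $t=0$. In that setting, (A2) says that $\xi\circ N^\top\xi\le0$ implies $\xi\circ N^\top\xi=0$. This is row sufficiency of $N$ [18], which holds for positive semi-definite matrices and for P-matrices. In general, (A2) is the corresponding property of extended problems [21], and we again call it row sufficiency.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and distances refer to this norm unless stated otherwise. We set $\inf\emptyset=+\infty$ and $a_+=\max\{a,0\}$. We write $g\sqsubseteq\delta$ if $g_j\delta_j>0$ whenever $g_j\neq0$.

## 3 Main Result

We begin by rewriting (2) with multipliers. For $\omega=(x,\lambda,\mu)$, define $z(\omega)=(u,v,f)$ by
$$u=AF(x),\qquad v=\lambda,\qquad f=\bigl(BF(x),\ G(x)-A^\top\lambda-B^\top\mu\bigr).$$
For any vector $z$ of this size, let $z_{[i]}=(z_i,z_{s+i})$ be its $i$th pair. For $j\le2s$, let $j'$ be the other index in the pair containing $j$. Put
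$$\Gamma=\{(u,v,f)\mid (u_i,v_i)\in\Gamma_i\text{ for all }i,\ f=0\},\qquad W^*=\{\omega\mid z(\omega)\in\Gamma\}.$$
Then $x\in X^*$ if and only if $(x,\lambda,\mu)\in W^*$ for some $\lambda,\mu$.

The linear part of $z(\cdot)$ is
$$C=\begin{pmatrix}AM&0&0\\0&I&0\\BM&0&0\\N&-A^\top&-B^\top\end{pmatrix}.$$
Let $Z$ be the range of $z(\cdot)$, let $L$ be the range of $C$, and let $L_0=\{(u,v,f)\in L\mid f=0\}$. Our error bound constant is
$$\chi=\max\{\|D^{-1}\|\mid D\text{ is a nonsingular submatrix of }C\text{ of order }\operatorname{rank}C\}.$$
It involves only $A,B,M,N$. For integer matrices, Cramer's rule gives $\chi\le\Delta\operatorname{rank}C$, where $\Delta$ is the largest absolute value of a minor of $C$.

A vector $y=(a,b,c,\xi)$ lies in $L^\perp$ exactly when $b=A\xi$, $B\xi=0$ and $M^\top(A^\top a+B^\top c)+N^\top\xi=0$. Thus (A2) is equivalent to
$$y\in L^\perp,\ \ y_iy_{s+i}\ge0\ \ (i\le s)\quad\Longrightarrow\quad y_iy_{s+i}=0\ \ (i\le s).\tag{3}$$

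We now define the residual. Fix $\omega$ and $\tau\ge0$. The points of $\Gamma_i$ within distance $\tau$ of $(u_i,v_i)$ form a compact arc or the empty set. Let $R_i(\tau)$ be the rectangle of this arc, or the empty set, respectively. Consider the following test, which is a linear feasibility problem in $\hat\omega$:
$$\|f(\omega)\|\le\tau,\qquad f(\hat\omega)=0,\qquad z(\hat\omega)_{[i]}\in R_i(\tau)\quad(i\le s).\tag{4}$$
Set
$$\rho(\omega)=\inf\{\tau\ge0\mid \text{(4) is feasible}\}.$$
Feasibility is preserved when $\tau$ increases, so $\rho$ can be located by bisection. Each test uses only the two endpoints of each arc. For the GLCP, the rectangle conditions say that $\hat u,\hat v\ge0$, that $\|(\hat u,\hat v)-(u,v)\|\le\tau$, that $\hat v_i=0$ if $u_i>\tau$, and that $\hat u_i=0$ if $v_i>\tau$.

We also use a closed-form residual, the largest horizontal or vertical distance to the curves:
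$$h(\omega)=\max_{i\le s}\max\Bigl\{\inf_{(a,v_i)\in\Gamma_i}|a-u_i|,\ \inf_{(u_i,b)\in\Gamma_i}|b-v_i|\Bigr\}.$$
If $\tau=h(\omega)$ is finite, the $i$th arc contains points $(a,v_i)$ and $(u_i,b)$, so $(u_i,v_i)\in R_i(\tau)$. Taking $\hat\omega=\omega$ shows that
$$\rho(\omega)\le h(\omega)\quad\text{whenever }f(\omega)=0.\tag{5}$$

Call a vector $\delta$ *reduced* if no nonzero $g\in L$ satisfies $g\sqsubseteq\delta$. If $\delta\sqsubseteq y$ for some $y\in L^\perp$, then $\delta$ is reduced, because such a $g$ would have $g^\top y>0$. The following estimate is of a standard type; compare [15, 22].

**Lemma 3.1** *If $w\in L$ and $w-e$ is reduced, then $w=Cd$ for some $d$ with $\|d\|\le\chi\|e\|$.*

*Proof* The polyhedron $Q=\{\bar w\in L\mid\bar w-e\sqsubseteq w-e\}$ contains $w$. Its recession cone is $\{g\in L\mid g\sqsubseteq w-e\}=\{0\}$. Hence $w$ is a convex combination of vertices of $Q$, and it suffices to represent each vertex $\bar w$ in the required form.

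Let $J=\{j\mid\bar w_j=e_j\}$. No nonzero $g\in L$ vanishes on $J$, since otherwise $\bar w\pm\varepsilon g\in Q$ for small $\varepsilon$. So the rows of $C$ indexed by $J$ contain a nonsingular submatrix $D$ of order $\operatorname{rank}C$, with row set $J_0$, say. Extend $D^{-1}e_{J_0}$ by zeros to a vector $d$. Then $\|d\|\le\chi\|e\|$. The vectors $Cd$ and $\bar w$ agree on $J_0$, and these coordinates determine an element of $L$. Thus $Cd=\bar w$. □

In the next two lemmas, $R_i$ is an arbitrary rectangle of $\Gamma_i$,
$$R=\{(u,v,f)\mid(u_i,v_i)\in R_i\text{ for all }i,\ f=0\},$$
and $P_R$ is the Euclidean projection onto the box $R$, which acts coordinatewise.

**Lemma 3.2** *Suppose that (A1) holds and $Z\cap R\ne\emptyset$. Then $z^*-P_Rz^*$ is reduced for some $z^*\in Z\cap\Gamma$.*

*Proof* If $(u,v,0)=C(d,\lambda,\mu)$, then $u^\top v=(Md)^\top Nd\ge0$. Thus the quadratic form $u^\top v$ is positive semi-definite on $L_0$.

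Take $\hat z\in Z\cap R$. Let $z^*$ minimize the Euclidean distance to the compact set $R$ over the nonempty closed set $Z\cap\Gamma$, and put $\delta=z^*-P_Rz^*$. Suppose that $0\ne g\in L$ and $g\sqsubseteq\delta$. Then $g\in L_0$.

Monotonicity of the curves gives $\delta_j\delta_{j'}\le0$, so $g_jg_{j'}\le0$ for all $j\le2s$. By semi-definiteness, all these products vanish and $g$ lies in the kernel of the form. Since $\hat z-z^*\in L_0$, it follows that
$$\sum_{j\le2s}g_j(\hat z_{j'}-z^*_{j'})=0.\tag{6}$$

If $g_j>0$, then $z_j^*$ exceeds the largest $j$th coordinate in $R$. By monotonicity, $z^*_{j'}$ is at most the smallest $j'$th coordinate in $R$, which is at most $\hat z_{j'}$. If $g_j<0$, the opposite inequalities hold. Every term of (6) is therefore nonnegative, and hence zero.

Consequently, whenever $g_j\neq0$, the corresponding pair of $z^*$ has the same $j'$th coordinate as the corner beyond which it lies. The curve between these two points is a segment of positive length parallel to the $j$th axis. As $g_{j'}=0$, we obtain $z^*-\varepsilon g\in Z\cap\Gamma$ for small $\varepsilon>0$. This point is closer to $R$, a contradiction. □

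Under (A2) the solution set may be nonconvex, and it is not assumed to be nonempty. We construct the required solution directly.

**Lemma 3.3** *Suppose that (A2) holds and $Z\cap R\ne\emptyset$. Then there exists $z^*\in Z\cap\Gamma$ such that $z^*-P_Rz^*$ is reduced.*

*Proof* After a translation we may assume that $0\in Z\cap R$, so that $Z=L$. Let $\gamma_i(\theta_i^-)$ and $\gamma_i(\theta_i^+)$ be the upper left and lower right corners of $R_i$. They lie in $\mathbb R_-\times\mathbb R_+$ and $\mathbb R_+\times\mathbb R_-$, respectively. With $\beta=\max_{z\in R}\|z\|$, we have
$$-2\beta\le\theta_i^-\le0\le\theta_i^+\le2\beta.$$

*Step 1: a quantitative form of (A2).* For $y_{[i]}=(a,b)$, define
$$\pi_i^+(y)=\begin{cases}\min\{|a|,|b|\},&ab>0,\\0,&ab\le0,\end{cases}\qquad
\pi_i^-(y)=\begin{cases}\min\{|a|,|b|\},&ab<0,\\0,&ab\ge0.\end{cases}$$
The hyperplanes $y_j=0$ and $y_j=\pm y_{j'}$ divide $L^\perp$ into finitely many polyhedral cones. On each cone these functions are linear and nonnegative. By (3), $\sum_i\pi_i^+$ vanishes at every point of $L^\perp$ where $\sum_i\pi_i^-$ does. Comparing the two sums on finite sets of generators of the cones gives $\kappa\ge0$ such that
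$$\sum_i\pi_i^+(y)\le\kappa\sum_i\pi_i^-(y)\qquad(y\in L^\perp).\tag{7}$$

*Step 2: a map into $\Gamma$.* For $y_{[i]}=(a,b)$, let $\bar\theta_i(y)$ be the point of $[\theta_i^-,\theta_i^+]$ nearest to $a-b$. Define $\zeta(y)\in\Gamma$ by
$$\zeta(y)_{[i]}=\gamma_i\bigl(\bar\theta_i(y)+\operatorname{sign}(a-b)\,\pi_i^-(y)\bigr).$$
This map is continuous, since $\pi_i^-\le|a-b|$.

If $ab\ge0$, then $\zeta(y)_{[i]}\in R_i$. If $a>0>b$, the parameter is at least $\theta_i^-$, so the point can lie outside $R_i$ only to the right or below. The case $a<0<b$ is symmetric. Hence
$$\zeta(y)-P_R\zeta(y)\sqsubseteq y.\tag{8}$$

*Step 3: a lower bound.* We claim that there is a constant $c_0$ such that
$$y_{[i]}^\top\zeta(y)_{[i]}\ge\pi_i^-(y)^2-2\beta\pi_i^+(y)-c_0\tag{9}$$
for all $y$ and $i$.

Suppose first that $a-b\ge\theta_i^+$. Then $a\ge b$, and $\zeta(y)_{[i]}=\gamma_i(\theta_i^++\pi_i^-)$ lies in $\mathbb R_+\times\mathbb R_-$. The absolute values of its coordinates sum to $\theta_i^++\pi_i^-$. If $a\ge0\ge b$, the left side of (9) is therefore at least $(\pi_i^-)^2$. Otherwise $ab>0$, so $\pi_i^-=0$ and $\zeta(y)_{[i]}$ is a corner of $R_i$. Only one of the two terms can then be negative, and its coefficient has modulus $\pi_i^+$. So the left side is at least $-\beta\pi_i^+$. The case $a-b\le\theta_i^-$ is symmetric.

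In the remaining case, $|a-b|\le2\beta$. If $ab\ge0$, then $\pi_i^-=0$ and the left side is at least
$$-\beta(|a|+|b|)\ge-2\beta\pi_i^+-2\beta^2.$$
If $ab<0$, then $(a,b)$ lies in a fixed bounded set, and (9) holds for large $c_0$ by continuity. This proves the claim.

By (7) and (9), there is $c_1\ge0$ such that
$$y^\top\zeta(y)\ge\sum_i\bigl((\pi_i^-)^2-2\beta\kappa\pi_i^--c_0\bigr)\ge-c_1\qquad(y\in L^\perp).\tag{10}$$

*Step 4: a fixed point and a limit.* Let $\Pi$ be the orthogonal projection onto $L^\perp$. For $\varepsilon>0$, consider the continuous map
$$T_\varepsilon(y)=\Pi\zeta(y)+\varepsilon y$$
of $L^\perp$ into itself. By (10), $y^\top T_\varepsilon(y)>0$ on a sufficiently large sphere. Brouwer's theorem therefore gives a zero $y_\varepsilon$ of $T_\varepsilon$; this is trivial if $L^\perp=\{0\}$. Again by (10), $\varepsilon\|y_\varepsilon\|_2^2\le c_1$, so $\varepsilon y_\varepsilon\to0$ as $\varepsilon\to0$.

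Put
$$w_\varepsilon=\zeta(y_\varepsilon)+\varepsilon y_\varepsilon\in L,\qquad e_\varepsilon=P_R\zeta(y_\varepsilon)+\varepsilon y_\varepsilon.$$
By (8), $w_\varepsilon-e_\varepsilon$ is reduced. Since $e_\varepsilon$ stays bounded, Lemma 3.1 shows that $w_\varepsilon$ stays bounded. Along a sequence $\varepsilon\to0$, both $w_\varepsilon$ and $\zeta(y_\varepsilon)$ converge to a point $z^*\in L\cap\Gamma$. Far enough along this sequence,
$$z^*-P_Rz^*\sqsubseteq\zeta(y_\varepsilon)-P_R\zeta(y_\varepsilon)\sqsubseteq y_\varepsilon.$$
Thus $z^*-P_Rz^*$ is reduced. □

The main result follows from these lemmas.

**Theorem 3.1** *Suppose that Assumption 2.1 holds. Then, for every $\omega=(x,\lambda,\mu)$,*
$$\|C\|^{-1}\rho(\omega)\le\operatorname{dist}(\omega,W^*)\le\chi\,\rho(\omega).\tag{11}$$
*The constants do not depend on $p$, $q$ or $\Phi$. Moreover:*

(i) *If $f(\omega)=0$, then $\operatorname{dist}(x,X^*)\le\operatorname{dist}(\omega,W^*)\le\chi h(\omega)$.*

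(ii) *Under (A2), finiteness of $\rho$ at one point implies that (2) is solvable.*

(iii) *Suppose that $(A^\top,B^\top)$ has full column rank. Using its pseudo-inverse, put $\omega(x)=(x,(A^\top,B^\top)^+G(x))$, and let $E$ be the linear part of this map. Then*
$$(\|C\|\|E\|)^{-1}\rho(\omega(x))\le\operatorname{dist}(x,X^*)\le\chi\,\rho(\omega(x))\qquad(x\in\mathbb R^n).$$

*Proof* For $\omega^*\in W^*$, test (4) is satisfied by $\hat\omega=\omega^*$ and $\tau=\|C(\omega-\omega^*)\|$. This proves the left inequality.

Now let (4) be feasible for some $\tau$, and form $R$ from the rectangles $R_i(\tau)$. Then $Z\cap R\neq\emptyset$, and every point of $R$ is within distance $\tau$ of $z=z(\omega)$. Take $z^*$ from Lemma 3.2 or Lemma 3.3, and put
$$w=z^*-z,\qquad e=P_Rz^*-z.$$
We have $w\in L$ and $\|e\|\le\tau$, and $w-e$ is reduced. Lemma 3.1 gives $d$ with $Cd=w$ and $\|d\|\le\chi\tau$. Since $z(\omega+d)=z^*$, the point $\omega+d$ belongs to $W^*$. Taking the infimum over $\tau$ proves (11) and (ii).

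Statement (i) follows from (5). In (iii), the multipliers of a solution are unique, so $W^*=\omega(X^*)$. Hence
$$\operatorname{dist}(x,X^*)\le\operatorname{dist}(\omega(x),W^*)\le\|E\|\operatorname{dist}(x,X^*),$$
and (11) applies. □

One consequence is an analogue of the proximity theorem of [14] for problems that need not come from optimization.

**Corollary 3.1** *On each $\Gamma_i$, choose nodes $\gamma_i(\theta_{ik})$, $k\in\mathbb Z$, whose parameters increase from $-\infty$ to $+\infty$, with consecutive nodes at most $\varepsilon$ apart. Replace each $\Gamma_i$ by any monotone curve through its nodes. If both problems satisfy Assumption 2.1, then every point of either set $W^*$ is within distance $\chi\varepsilon$ of the other.*

*Proof* Each pair of a solution of one problem lies in the rectangle spanned by two consecutive nodes. These nodes lie on the other curve and are within distance $\varepsilon$ of that pair. Thus the solution has $\rho\le\varepsilon$ for the other problem, and (11) applies. □

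We next show that (A2) cannot be weakened.

**Theorem 3.2** *Let $A,B,M,N$ be arbitrary.*

(i) *There is a finite $\eta>0$ such that $\operatorname{dist}(\omega,W^*)\le\eta\rho(\omega)$ for all $p,q,\Phi,\omega$ if and only if (A2) holds.*

(ii) *Suppose that $(u,v,0)\mapsto\alpha\circ u+\beta\circ v$ maps $L_0$ onto $\mathbb R^s$ for some $\alpha,\beta\in\mathbb R^s$, as it does in the classical setting. Then (A2) is necessary even if the bound is required only for solvable problems with affine, strictly increasing $\varphi_i$.*

*Proof* Sufficiency is Theorem 3.1. If (A2) fails, there is $y\in L^\perp$ with $y_iy_{s+i}\ge0$ for all $i\le s$ and $y_ky_{s+k}>0$ for some $k$. Put $(\alpha_i,\beta_i)=(|y_i|,|y_{s+i}|)$, replacing a zero pair by $(1,1)$. Take $p=q=0$ and
$$\Gamma_i=\{(a,b)\mid\alpha_ia+\beta_ib=c_i\},\qquad c_k=1,\quad c_i=0\ \ (i\ne k).\tag{12}$$
These lines are monotone curves. Every $z\in\Gamma$ has $y^\top z=\pm1$, whereas $y^\top z=0$ on $Z=L$. Hence $W^*=\emptyset$. On the other hand,
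$$\rho(0)\le h(0)=\max\{1/\alpha_k,1/\beta_k\}<\infty.$$
This proves (i).

Under the hypothesis of (ii), surjectivity holds outside the zero set of a nonzero polynomial in $(\alpha,\beta)$. We can therefore approximate the coefficients in (12) by positive coefficients for which it holds. The resulting problems are solvable, their $\varphi_i$ are affine and strictly increasing, and their values $\rho(0)$ stay bounded. Their distances $\operatorname{dist}(0,W^*)$ tend to infinity, since a bounded subsequence of solutions would have a limit point solving the problem given by (12). □

In the classical setting, the best constant in Theorem 3.1(i) for the distance in $x$ can be identified. We write $h(x)$ for $h(x,Nx+q)$.

**Theorem 3.3** *In the classical setting, let $N$ be row sufficient, and define*
$$\mathcal D=\bigl\{d\ \big|\ \text{for each }i,\ \ d_i(Nd)_i<0\ \text{ or }\ \max\{|d_i|,|(Nd)_i|\}\le1\bigr\}.$$
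*The least $\eta$ such that $\operatorname{dist}(x,X^*)\le\eta h(x)$ for all $q,\Phi,x$ is $\eta^*=\sup_{d\in\mathcal D}\|d\|$. In particular, $\eta^*\le\chi$.*

*Proof* We first show that $\eta^*$ is admissible. The cases $h(x)\in\{0,\infty\}$ are trivial. After translating and scaling, assume that $x=0$, $q=0$ and $h(0)=1$.

Each $\Gamma_i$ contains points $(a,0)$ and $(0,b)$ with $|a|,|b|\le1$, and monotonicity gives $ab\ge0$. For $0<\varepsilon<1$, apply the map
$$(\xi_1,\xi_2)\mapsto(\xi_1-\varepsilon\xi_2,\ \xi_2-\varepsilon\xi_1)$$
to each curve. The image is a monotone curve along which both coordinates are strictly monotone. It passes through $(a,-\varepsilon a)$ and $(-\varepsilon b,b)$. The rectangle spanned by these two points contains the origin and lies in $[-1,1]^2$. Every point of the new curve outside this rectangle has coordinates of strictly opposite signs.

The new problem thus has $\rho(0)\le1$, and all its solutions lie in $\mathcal D$. By Theorem 3.1, it has a solution of norm at most $\min\{\chi,\eta^*\}$. A limit point of these solutions as $\varepsilon\to0$ solves the original problem and has norm at most $\eta^*$.

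Conversely, let $d\in\mathcal D$, $\varepsilon>0$ and $q=0$. Choose $\Gamma_i$ through $w_i=(d_i,(Nd)_i)$ as follows.

- If $d_i(Nd)_i<0$, take the line through $0$ and $w_i$.
- If $d_i(Nd)_i=0$, take the line of slope $-1$ through $w_i$.
- If both coordinates have the same sign $\sigma=\pm1$, take the polygonal line through $\sigma(0,1+\varepsilon)$, $w_i$ and $\sigma(1+\varepsilon,0)$, continued with slope $-1$.

Then $h(0)\le1+\varepsilon$ and $d\in X^*$. The curves are strictly decreasing, so the difference $e$ of two solutions satisfies $(N+D)e=0$ for some positive diagonal matrix $D$. Row sufficiency makes $N+D$ nonsingular: if $(N+D)^\top\xi=0$, then $\xi\circ N^\top\xi=-\xi\circ D\xi\le0$, which forces $\xi=0$. Hence $X^*=\{d\}$, and every admissible $\eta$ is at least $\|d\|/(1+\varepsilon)$. □

We return to the unperturbed GLCP. When $A^\top$ has full column rank, [4] constructs matrices $U$ and $V$ satisfying $V=A^\top U+B^\top U_2-I$ for a certain matrix $U_2$. Its Theorem 3.4 asserts that
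$$\operatorname{dist}(x,X^*)\le\eta\bigl(\|BF(x)\|+\|VG(x)\|+\|\min\{AF(x),UG(x)\}\|\bigr).\tag{13}$$
If the constant may depend on all the data, one additional term makes this correct. Put
$$\ell(x)=(M^\top q+N^\top p)^\top x+p^\top q,\qquad r(\omega)=\|\min\{u,v\}\|+\|f\|+\ell(x)_+.$$
The proof below is a recession argument in the manner of Gowda [8]. It uses Hoffman's theorem [22]: the distance to the solution set of a consistent linear system is at most a constant times the largest constraint violation.

**Proposition 3.1** *Suppose that the GLCP (1) satisfies (A1). Then there are $\eta_1,\eta_2>0$, depending on the data, such that*
$$\eta_1r(\omega)\le\operatorname{dist}(\omega,W^*)\le\eta_2r(\omega)\qquad\text{for all }\omega.$$
*In particular, if $A^\top$ has full column rank, then (13) holds after $\ell(x)_+$ is added inside the parentheses.*

*Proof* Since $F(x)^\top G(x)=x^\top M^\top Nx+\ell(x)$, we have $\ell\le0$ on $X^*$. Thus $r$ is Lipschitz continuous and vanishes on $W^*$, which gives the left inequality.

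Given $\omega$, let $J$ contain the index of a smaller coordinate from each pair of $z(\omega)$. Then $\omega$ violates the linear system
$$u\ge0,\qquad v\ge0,\qquad f=0,\qquad z_J=0,\qquad\ell(x)\le0\tag{14}$$
by at most $r(\omega)$. Every solution of (14) lies in $W^*$, so Hoffman's theorem gives the bound if (14) is consistent.

Otherwise, the least possible violation of (14) is a number $c_J>0$, and $r(\omega)\ge c_J$. Hence $\omega$ violates the homogeneous version of (14) by $O(r(\omega))$. By Hoffman's theorem, this homogeneous system has a solution $\bar\omega=(d,\bar\lambda,\bar\mu)$ with $\|\omega-\bar\omega\|=O(r(\omega))$. Complementarity gives $d^\top M^\top Nd=0$, and so $(M^\top N+N^\top M)d=0$.

Fix $\omega^*=(x^*,\lambda^*,\mu^*)\in W^*$. The point $\omega^*+\bar\omega$ satisfies $u,v\ge0$ and $f=0$, and
$$F(x^*+d)^\top G(x^*+d)=(M^\top q+N^\top p)^\top d\le0.$$
It therefore lies in $W^*$. Consequently,
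$$\operatorname{dist}(\omega,W^*)\le\|\omega-\bar\omega\|+\|\omega^*\|\,r(\omega)/c_J=O(r(\omega)).$$
There are finitely many sets $J$, so the right inequality follows. For the last assertion, take $\lambda=UG(x)$ and $\mu=U_2G(x)$. □

We close the section with three examples comparing these results with earlier bounds.

**Example 3.1** In the GLCP, let $m=n=s=1$, $M=A=1$, $B=N=0$, $p=0$ and $q=1$. Then $X^*=\{0\}$, $U=1$ and $V=0$. The matrix $M^\top N$ is positive semi-definite, $A^\top$ and $\binom{AM}{UN}$ have full column rank, and $AF(1)=UG(1)=1>0$. All hypotheses of [4, Theorem 3.4] hold.

For $x\ge1$, however, (13) reads $x\le\eta$, which fails for large $x$. The proof in [4] applies its Lemma 3.3, valid on bounded sets, to an unbounded sequence. With $\lambda=1$, our residual is $\rho=x=\operatorname{dist}(x,X^*)$ for all $x\ge0$.

**Example 3.2** In the classical setting, take
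$$N=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-2\end{pmatrix}.$$
This matrix is row sufficient, but it is neither positive semi-definite nor a P-matrix. Every $d\in\mathcal D$ has $|d_1|\le1$ and $|d_2|\le1$, and $(1,0)\in\mathcal D$. So $\eta^*=1$, and $\operatorname{dist}(x,X^*)\le h(x)$ for every $\Phi$.

Consider the complementarity problem on $\mathbb R_+^2$ for the mapping $Nx+q+(\psi(x_1),0)$, where $\psi$ is continuous and strictly increasing with $\psi(1)=0$. Its only solution is $(1,1)$. At $x=(1+\varepsilon,1-\varepsilon)$, with $\varepsilon>0$ small, the distance is $\varepsilon$, the natural residual is $\psi(1+\varepsilon)$, and $h(x)=\max\{\varepsilon,\psi(1+\varepsilon)\}$.

If $\psi(a)=\nu(a-1)$ with $0<\nu\le1$, the problem is linear with a P-matrix, and every natural residual bound has constant at least $1/\nu$. If $\psi(a)=\operatorname{sign}(a-1)e^{-1/(a-1)^2}$ for $a\ne1$, no positive power of the natural residual gives even a local bound. In both cases $h(x)$ equals the distance at these points.

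**Example 3.3** Separability cannot be dropped from Theorem 3.1(i). Let $M=A=I_2$, $B=(0,1)$, $N=0$ and $p=q=0$. Replace $\Phi$ by the monotone linear map $u\mapsto bb^\top u$, where $b=(\varepsilon,1)^\top$ and $0<\varepsilon<1$. Then $X^*=\{0\}$.

At $x=(1,0)$, $\lambda=0$ and $\mu=0$, we have $f=0$. The relation $-v=\Phi(u)$ can be restored by changing $u$ alone, or $v$ alone, by $\varepsilon$. Yet $\operatorname{dist}(x,X^*)=1$.

Finally, we compare the hypotheses. For the GLCP, (A1) keeps only monotonicity and solvability from [4]. Strict feasibility and both rank conditions are removed, and there is no non-degeneracy condition or square root term as in [3]. Under (A2), monotonicity and solvability need not be assumed either. Since (11) is two-sided, any other residual that bounds $\operatorname{dist}(\omega,W^*)$ is at least a constant multiple of $\rho$.

## 4 Conclusions and Discussions

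We have obtained a two-sided linear global error bound for the GLCP and all its separable maximal monotone perturbations, with one explicit pair of constants. It holds for row sufficient problems and for solvable monotone ones. Without a solvability assumption, row sufficiency is the exact condition for such a bound.

The result has some costs. Evaluating $\rho$ requires linear feasibility tests and the endpoints of the arcs, while the closed-form residual $h$ gives only an upper bound and may be infinite. The constant $\chi$ may be large. When $(A^\top,B^\top)$ lacks full column rank, the lower bound concerns variables and multipliers together. It remains to find the best constant for general $A,B,M$, and to determine which nonseparable perturbations still admit a uniform bound.
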